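\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,microtype}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Det}{\mathrm{Det}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{How determinant-decreasing noise makes\\ overparameterized networks generalize exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise moves gradient descent along the valley of minima of an overparameterized network. The noise of SGD lowers the trace of the Hessian, and Wei and Schwab proposed that noise which lowers its determinant might generalize better. We prove that such noise, with a small component added along the valley, generalizes perfectly from an essentially minimal sample. An arbitrarily wide two-layer network with analytic activation, trained on $D+1$ examples from a narrow teacher with $D$ parameters, converges almost surely to zero test error. Two facts are responsible. The noise drives the determinant all the way to zero, at a fixed learning rate, and the determinant cannot vanish at a minimum that overfits. The same conclusions hold for quadratic networks and, given a connected valley, for any analytic architecture observed through linear measurements. For general deep networks a vanishing determinant identifies the teacher's feature subspace exactly. In one model this noise needs two examples, while minimizing the trace needs at least order $\sqrt d$ in dimension $d$. Our guarantees concern sample size, and we do not claim polynomial running time.
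\end{abstract}

\section{Introduction}

A network with more parameters than training examples fits its data in a continuum of ways. How well it generalizes depends on which fit the optimizer selects, and the noise in the optimizer takes part in that selection. This raises two questions: which noise is best, and how good can it be?

\citet{wei} showed that noise aligned with the Hessian, their model of SGD, lowers the Hessian trace along a valley of minima. They also showed that isotropic noise in the non-degenerate subspace lowers the determinant, and suggested that this could improve generalization. The drift has been established rigorously for smooth valleys \citep{blanc,damian,li}, in part through the theory of \citet{katzenberger}. The generalization theorems that followed concern the trace. Minimizing it recovers sparse vectors and low-rank matrices \citep{li,ding,sensing} and generalizes in some homogeneous two-layer networks \citep{wen,vardhan}, but it can also select networks that memorize \citep{wen}. The case for the determinant comes from the Bayesian evidence \citep{mackay,smith} and from singular learning theory \citep{watanabe}, whose guarantees require the sample size to tend to infinity for a fixed model. \citet{larsson} derived a candidate limit for isotropic noise that favors singular minima, and asked how the singularities of a fixed-sample loss relate to that large-sample theory. At minimal sample size, the closest results we know describe the global minimizers of related log-determinant objectives for linear inverse problems \citep{wipf,xin}, or prove recovery for a network linearized at the teacher \citep{zhang}. They do not show that a training algorithm finds the teacher.

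In this paper we prove that determinant-decreasing noise does find it. We show that, for any analytic model with a compact valley, this noise reaches a zero of the determinant whenever the valley leads to one. We then show that, for almost every training set, the determinant can vanish only where the network reproduces the teacher's \emph{input gradients}, which it was never shown. For two-layer networks we upgrade this to equality of the two functions. As a by-product, the stationary law of plain isotropic noise generalizes perfectly in the low-temperature limit once the sample size exceeds twice Watanabe's learning coefficient.

\section{Main Theorem}

Let the network $f_\theta(x)$ be real analytic in $(\theta,x)\in\R^N\times\R^d$, and fix a real-analytic teacher $f^*$. The training inputs are $x_1,\dots,x_n$ and the labels are $y_i=f^*(x_i)$. The phrase \emph{almost every training set} refers to Lebesgue measure on the inputs, so it covers every input distribution with a density. The residuals, training loss and test error are
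\[
r_i(\theta)=f_\theta(x_i)-y_i,\qquad L=\tfrac12|r|^2,\qquad
\Risk(\theta)=\int_{|x|\le1}(f_\theta-f^*)^2\,dx .
\]
By analyticity, $\Risk(\theta)=0$ means $f_\theta\equiv f^*$. For bounded parameters, $\Risk\to0$ therefore means that $f_\theta\to f^*$ uniformly on every compact set of inputs.

By a \emph{minimum} we mean a point with $L=0$, and the \emph{valley} is the set of minima. Let $J$ be the Jacobian of $r$ and put
\[
\Det=\det(JJ^\T).
\]
At a minimum the Hessian is $H=J^\T J$, and $\Det$ is the product of its $n$ largest eigenvalues. We call a minimum \emph{regular} if $\Det>0$ and \emph{singular} otherwise. Where $\Det>0$, let $P=J^\T(JJ^\T)^{-1}J$ be the projection onto the non-degenerate subspace.

We study the iteration
\begin{equation}\label{eq:alg}
\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)+\alpha(\theta_t)\big[P+\sqrt\tau\,(I-P)\big](\theta_t)\,\xi_t,
\qquad \alpha=\min\{\alpha_0,\ \varepsilon\,\Det^{10}\},
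\end{equation}
where the $\xi_t$ are independent vectors of independent random signs. The noise is zero where $\Det=0$. With $\tau=0$ and constant $\alpha$, this is the algorithm of \citet{wei}. We add a small fraction $\tau$ of noise along the valley, so that the iterates can leave local minima of $\Det$. We also taper the amplitude once $\Det$ is nearly zero. Let $t_*$ be the first step with $\varepsilon\Det^{10}\le\alpha_0$. Before that step the amplitude is the constant $\alpha_0$.

To keep the parameters from escaping to infinity, we introduce one slack parameter $\theta^\circ$ and one more residual,
\begin{equation}\label{eq:slack}
r_0=|\theta|^2+(\theta^\circ)^2-R^2 .
\end{equation}
Running (\ref{eq:alg}) \emph{with radius $R$} means running it for this extended system, with the initial slack chosen so that $r_0=0$. The radius may be arbitrarily large. The learning rate is \emph{stable} if $0<\eta\|H\|<2$ throughout the valley of the system being trained.

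Our main result is for two-layer networks,
\[
f_\theta(x)=\sum_{j=1}^m a_j\sigma(w_j\cdot x+b_j),\qquad
f^*(x)=\sum_{l=1}^k a_l^*\sigma(w_l^*\cdot x+b_l^*).
\]
We assume that $\sigma$ is real analytic and not a polynomial, which allows tanh, sigmoid, softplus, GELU and sine. We also assume that $k\ge2$, that all $a_l^*\ne0$, and that the $w_l^*$ are linearly independent. The student has $N=m(d+2)$ parameters and the teacher has $D=k(d+2)$. We need either the width or the surplus of data to be moderate:
\begin{equation}\label{eq:range}
\big(\min\{m,\ n-kd\}+2k\big)^2\le(k-1)d .
\end{equation}

\begin{theorem}\label{thm:main}
Let $n>D$ and $m\ge2\lceil n/d\rceil+k$, and assume (\ref{eq:range}). These conditions hold in particular for
\[
n=D+1,\qquad d\ge41k,\qquad\text{and every width } m\ge3k+2 .
\]
For almost every training set the following is true. Start from either
\begin{enumerate}
\item[(i)] an arbitrary minimum, provided $m\ge n+k$, or
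\item[(ii)] the minimum that gradient flow reaches from a lazy initialization (Section \ref{sec:valley}).
\end{enumerate}
Take any sufficiently large $R$ outside a countable set, any stable $\eta$, and any $\tau\in(0,1/N]$. Then there are $\varepsilon,B,C,\gamma>0$ such that, for every $\alpha_0>0$, iteration (\ref{eq:alg}) with radius $R$ satisfies
\[
\Risk(\theta_t)\to0\quad\text{almost surely}.
\]
Moreover $\E\,t_*\le B\alpha_0^{-2}$ and $\Risk(\theta_{t_*})\le C\alpha_0^{\gamma}$.
\end{theorem}

Overparameterization thus costs no samples at all. The network behaves as if it had the size of the teacher, although (\ref{eq:alg}) makes no reference to that size. The last assertion shows that the constant-amplitude noise does the work, since the test error is already small when the taper first acts. The time scale $\alpha_0^{-2}$ is the one on which noise of amplitude $\alpha_0$ moves the iterates a distance of order one along the valley. The constant $B$ does not grow as the final error tends to zero, but we do not bound its dependence on the dimension.

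\subsection{The Three Ingredients}

\subsubsection{A Connected Valley}\label{sec:valley}

A \emph{lazy initialization}, in the spirit of \citet{chizat}, arranges $2\lfloor(m-k)/2\rfloor$ neurons in pairs. The two neurons of a pair share $(w_j,b_j)$ and have output weights $A$ and $-A$. The remaining neurons are idle, meaning that their output weights are zero. Statements about this initialization are meant for almost every choice of the $(w_j,b_j)$ and all sufficiently large $A$.

\begin{lemma}\label{lem:path}
In both cases of Theorem \ref{thm:main}, a continuous path of minima joins the starting point to a singular minimum.
\end{lemma}

The proof is in Appendix \ref{app:path}. The path ends at a copy of the teacher, where $J$ has rank at most $D<n$.

\subsubsection{Singular Minima Do Not Overfit}

At a singular minimum there is a vector $\nu\ne0$ with $J^\T\nu=0$. To first order, no change of parameters can alter $\nu\cdot r$. If the minimum is to survive a perturbation of the inputs, then the inputs must be unable to alter $\nu\cdot r$ as well. The next lemma makes this precise. It is a Sard-type argument, similar to the one \citet{connelly} used for stresses in rigidity theory.

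\begin{lemma}[Gradient matching]\label{lem:match}
For any analytic network and teacher, almost every training set has the following property. If $\theta$ is a minimum and $J(\theta)^\T\nu=0$, then
\[
\nabla_xf_\theta(x_i)=\nabla f^*(x_i)\qquad\text{for every $i$ with }\nu_i\neq0 .
\]
\end{lemma}

\begin{proof}
Write $X=(x_1,\dots,x_n)$ and $g_\theta=f_\theta-f^*$. Suppose the exceptional $X$ have positive measure. This remains true if we only allow triples $(X,\theta,\nu)$ in a large ball. These triples form a tame set (Appendix \ref{app:facts}). Hence there is an open set of exceptional $X$ on which a witness $(\theta(X),\nu(X))$ can be chosen of class $C^1$. Differentiating $g_{\theta(X)}(x_l)=0$ with respect to $x_i$ gives
\[
J_l\,\partial_{x_i}\theta+\mathbf 1_{l=i}\,\nabla_xg_\theta(x_i)^\T=0,
\]
where $J_l$ is the $l$th row of $J$. Multiplying by $\nu_l$ and summing over $l$ gives $\nu_i\nabla_xg_\theta(x_i)=0$ for every $i$. This contradicts the choice of the witness.
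\end{proof}

In Appendix \ref{app:static} we apply this lemma twice and then count dimensions, with the following result.

\begin{theorem}\label{thm:static}
Consider two-layer networks with $n>kd$ and (\ref{eq:range}). For almost every training set, every singular minimum satisfies $f_\theta\equiv f^*$.
\end{theorem}

Equivalently, the Hessian has rank exactly $n$ at every minimum with positive test error. The loss of a single eigenvalue certifies perfect generalization, and it can be observed without held-out data.

\subsubsection{Noise Reaches the Singular Minima}

The separation of time scales used by \citet{wei} deteriorates as $\Det\to0$, because an eigenvalue of the Hessian is vanishing. For the same reason, the limit theorems of \citet{katzenberger} and \citet{li} apply only while the process stays away from singular minima. The next theorem follows the iterates all the way there. It holds for any analytic residual map.

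\begin{theorem}\label{thm:dyn}
Let $r:\R^N\to\R^n$ be real analytic with compact zero set. Let $M$ be a connected component of the set of regular minima whose closure contains a singular minimum. Let $\eta$ be stable and $0<\tau<1/(N-n)$. There are $\varepsilon,B,C>0$ such that, for every $\alpha_0>0$ and every $\theta_0\in M$, the iterates (\ref{eq:alg}) stay in a fixed compact set and satisfy
\[
|r(\theta_t)|\le C\,\Det(\theta_t)^9,\qquad \E\sum_{t\ge0}\alpha(\theta_t)^2\le B .
\]
In particular, $\Det(\theta_t)\to0$ and $L(\theta_t)\to0$ almost surely, and $\E\,t_*\le B\alpha_0^{-2}$.
\end{theorem}

The proof is in Appendix \ref{app:dyn}. The averaged motion along $M$ is reversible for a measure comparable to $\Det^{-1/(2\tau)}d\mathrm{vol}$, which has infinite mass. Using resolution of singularities, we deduce that this motion leaves $M$ in bounded expected time. The expected remaining time then serves as a Lyapunov function for the discrete iterates.

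\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We first check that the residual (\ref{eq:slack}) creates no new singular minima. A singular minimum of the extended system satisfies $J^\T\nu+2\nu_0\theta=0$ for some $(\nu,\nu_0)\ne0$. If $\nu_0=0$, then $\theta$ is singular for the original system. Otherwise the derivative in the slack gives $\theta^\circ=0$, so $|\theta|=R$, and $\theta$ belongs to
\[
\mathcal K=\{\theta:\ r(\theta)=0,\ \theta\in\operatorname{range}J(\theta)^\T\}.
\]
Along a $C^1$ curve in $\mathcal K$ we have $J\dot\theta=0$, hence $\theta\cdot\dot\theta=0$. The part of $\mathcal K$ in any ball is tame, so $|\theta|$ takes finitely many values on it. We exclude these countably many values of $R$. By Theorem \ref{thm:static}, every singular minimum of the extended system then has $\Risk=0$.

If the starting point is singular, it is a fixed point of (\ref{eq:alg}) and we are done. Otherwise, take $R$ so large that the path of Lemma \ref{lem:path} lies in $\{|\theta|<R\}$, and lift the path by setting $\theta^\circ=(R^2-|\theta|^2)^{1/2}$. Its first singular point lies in the closure of the regular component that contains the start. The extended valley is compact, and its regular part has dimension $N-n<1/\tau$. So Theorem \ref{thm:dyn} applies. Almost surely, every limit point of the iterates is a singular minimum, and therefore $\Risk(\theta_t)\to0$.

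Finally, the analytic function $\Risk$ vanishes wherever the nonnegative analytic function $L+\Det$ of the extended system vanishes. The {\L}ojasiewicz inequality \citep{bm} gives $\Risk\le C(L+\Det)^{\gamma'}$ on the compact set containing the iterates, for some $\gamma'>0$. Along the iterates $L\le C\,\Det$, and at time $t_*$ we have $\Det\le(\alpha_0/\varepsilon)^{1/10}$. This bounds $\Risk(\theta_{t_*})$.
\end{proof}

\section{Beyond Two Layers and Beyond Designed Noise}

Lemma \ref{lem:match} and Theorem \ref{thm:dyn} hold for every analytic architecture. By the preceding proof, whenever the valley joins the starting point to a singular minimum, all limit points of the iterates are almost surely singular minima. The next theorem describes these limit points. For a singular minimum, fix $\nu\ne0$ with $J^\T\nu=0$, and let $S=\{i:\nu_i\ne0\}$.

\begin{theorem}\label{thm:general}
For almost every training set, every singular minimum $\theta$ has the following properties.
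\begin{enumerate}
\item[(a)] If $f_\theta(x)=\langle x,\Phi(\theta)\rangle$ for an arbitrary analytic map $\Phi$, and $f^*(x)=\langle x,\Phi^*\rangle$, then $\Phi(\theta)=\Phi^*$.
\item[(b)] Suppose $f_\theta(x)=h(Wx;\vartheta)$ with $\theta=(W,\vartheta)$, as in a fully connected network of any width and depth, and suppose $f^*$ is not constant. Then $|S|>d$, and
\[
\spn\{\nabla_xf_\theta(x_i):i\in S\}=\spn\{\nabla f^*(x):x\in\R^d\}.
\]
\item[(c)] If, in (b), $f_\theta$ and $f^*$ are polynomials of degree at most two in $x$, then $f_\theta\equiv f^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Lemma \ref{lem:match}, since the two input gradients are $\Phi(\theta)$ and $\Phi^*$.

For (b), note that $W^\T\nabla_Wf_\theta(x)=\nabla_xf_\theta(x)\,x^\T$. Hence $J^\T\nu=0$ and Lemma \ref{lem:match} give
\begin{equation}\label{eq:moment}
\sum_{i\in S}\nu_i\,\nabla f^*(x_i)\,x_i^\T=0 .
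\end{equation}
For almost every training set, all $\nabla f^*(x_i)$ are nonzero and any $d$ or fewer inputs are linearly independent. So $|S|>d$. By Lemma \ref{lem:generic}(a) below, the vectors $\nabla f^*(x_i)$ with $i\in S$ span the space on the right, and by Lemma \ref{lem:match} they equal the student's gradients.

For (c), the affine map $\nabla_x(f_\theta-f^*)$ vanishes at $d+1$ affinely independent points. Thus $f_\theta-f^*$ is constant, and it vanishes on the data.
\end{proof}

Part (a) covers sparse regression, matrix and tensor sensing, and compressed sensing with a deep nonlinear generator. In part (b), the space on the right is the feature subspace of a multi-index teacher. If the teacher is a narrower fully connected network of the same depth, a singular minimum exists as soon as $n$ exceeds its number of parameters. To obtain one, give every extra unit the incoming weights of a teacher unit and zero outgoing weights.

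For networks of the form $\sum_{j\le m}a_jh(x;\vartheta_j)$, with a teacher made of $k$ such units and $m\ge n+k$, the proof of Lemma \ref{lem:path}(i) applies unchanged. This includes quadratic networks and tensor factorizations. For other architectures, connectedness of the valley remains an assumption, as it is in \citet{wei}.

We next consider fully isotropic noise. Langevin dynamics at temperature $T$, reflected in a ball, has stationary law $\pi_T\propto e^{-L/T}d\theta$. Suppose that $\Risk\not\equiv0$ vanishes somewhere inside the ball. The \emph{learning coefficient} $\lambda$ is defined by $\mathrm{vol}\{\Risk\le T\}\asymp T^\lambda|\log T|^j$ as $T\to0$, for some integer $j\ge0$ \citep{watanabe}. It does not depend on the training set.

\begin{corollary}[Isotropic noise]\label{cor:iso}
Consider the setting of Theorem \ref{thm:static}, \ref{thm:general}(a) or \ref{thm:general}(c). If $n>2\lambda$, then for almost every training set and every $\epsilon>0$,
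\[
\pi_T(\Risk\le\epsilon)\to1\qquad\text{as }T\to0 .
\]
In setting \ref{thm:general}(a) with standard Gaussian inputs, the threshold is sharp. If $n<2\lambda$, then $\pi_T(\Risk\le\epsilon)\to0$ in probability as $(T,\epsilon)\to0$, on the event that some minimum inside the ball has $\Risk>0$.
\end{corollary}

\begin{proof}
The map $r$ is a submersion at each of its zeros in the compact set $\{\Risk\ge\epsilon\}$. So the integral of $e^{-L/T}$ over that set is $O(T^{n/2})$.

Next, $L\le C\Risk$ on the ball. Otherwise the curve selection lemma gives an analytic curve $\theta(s)$ along which $L>0$ and $\Risk/L\to0$ as $s\downarrow0$. Expand $f_{\theta(s)}-f^*=s^qg+O(s^{q+1})$ with $g\not\equiv0$ analytic. Then $\Risk\asymp s^{2q}$ and $L=O(s^{2q})$, a contradiction. It follows that $\int e^{-L/T}d\theta\ge cT^\lambda$, which proves the first claim.

For Gaussian inputs, $\E\,e^{-L/T}=(1+|\Phi-\Phi^*|^2/T)^{-n/2}$. Hence
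\[
T^{-n/2}\,\E\int_{\Risk\le\epsilon}e^{-L/T}d\theta\le C\int_{\Risk\le\epsilon}\Risk^{-n/2}d\theta,
\]
and the right side tends to zero with $\epsilon$ when $n<2\lambda$. An interior minimum with $\Risk>0$ is regular, so it contributes at least $cT^{n/2}$ to the normalizing constant.
\end{proof}

For two-layer networks, $\Risk$ vanishes on the affine subspace where $k$ neurons copy the teacher and the others are idle. For a large ball this gives $2\lambda\le D+m-k$. So the guarantee for isotropic noise costs at most one sample per extra neuron, whereas Theorem \ref{thm:main} costs none.

\section{Extended Analysis}

\subsection{The Sample Size Is Optimal up to One}

Take $\sigma=\tanh$. The $D$ derivatives of $f^*$ with respect to its own parameters are linearly independent functions \citep{fukumizu}. Suppose $n<D$. By Lemma \ref{lem:generic}(a), the teacher almost surely lies on a manifold of dimension $D-n$ of $k$-neuron networks that all fit the data, and nearby points of this manifold compute different functions. No method can distinguish these teachers, even if it is told $k$.

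\subsection{Comparison with Trace-Decreasing Noise}

Hessian-aligned noise follows the gradient flow of $\tr H$ on the valley \citep{wei,li}. The next result shows that this flow cannot match the guarantees above. We write $x^{(j)}$ for the coordinates of $x$.

\begin{proposition}\label{prop:trace}
\begin{enumerate}
\item[(a)] Let $f_\theta(x)=\sum_{j\le d}\theta_j^3x^{(j)}$ and $f^*(x)=x^{(1)}$, with standard Gaussian inputs. For every $n\ge2$, the conclusion of Theorem \ref{thm:main} holds from every minimum. In contrast, $\tr H$ has a unique local minimizer on the valley, and for $n=o(\sqrt d)$ its test error is at least $1-o_P(1)$ times that of the zero predictor.
\item[(b)] In Theorem \ref{thm:main}(ii), take $\sigma=\tanh$ and $f^*(x)=s^{-1}[\tanh(x^{(1)}+sx^{(2)})-\tanh(x^{(1)})]$. For all sufficiently small $s>0$, every minimum with zero test error has a larger trace than the starting point.
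\end{enumerate}
\end{proposition}

\begin{proof}
(a) The homeomorphism $v_j=\theta_j^3$ maps the valley onto an affine space, so the valley is path connected. At the teacher, $J$ has rank one. The proof of Theorem \ref{thm:main} therefore applies, with Theorem \ref{thm:general}(a) in place of Theorem \ref{thm:static}.

Let $X_j\in\R^n$ be the $j$th column of the data matrix. Then $\tr H=9\sum_j|X_j|^2|v_j|^{4/3}$ is strictly convex and coercive in $v$. Let $\hat v$ be its minimizer on the valley. The projection $\bar v$ of the first basis vector onto the span of the inputs also fits the data, and $\E|\bar v|^2=n/d$. By H\"older's inequality,
\[
|X_1|^2|\hat v_1|^{4/3}\le\sum_j|X_j|^2|\bar v_j|^{4/3}\le\Big(\sum_j|X_j|^6\Big)^{1/3}|\bar v|^{4/3}=O_P\big(n\,(n^2/d)^{1/3}\big).
\]
Since $n/|X_1|^2=O_P(1)$, we get $\hat v_1=o_P(1)$. The ratio of the two test errors is at least $(1-\hat v_1)^2$.

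(b) The labels are bounded uniformly in $s$. By Appendix \ref{app:path}, the scale $A$ can be chosen independently of $s$, and the initial trace is then bounded uniformly in $s$. Nonconstant tanh neurons that differ by more than a sign are linearly independent, even modulo constants \citep{sussmann}. So a network equal to $f^*$ contains a neuron $\pm\tanh(x^{(1)})$ with $|a_j|\ge1/(ms)$. The bias of this neuron alone contributes at least $(ms)^{-2}\sum_i\tanh'(x_i^{(1)})^2$ to the trace, which diverges as $s\to0$.
\end{proof}

Condition (\ref{eq:range}) allows $n$ of order $d^{3/2}$ in part (b), although the teacher has only $2d+4$ parameters.

\section{Conclusion}

We showed that determinant-decreasing noise, with a small component along the valley, trains two-layer networks of arbitrary width to zero test error from one more example than the teacher has parameters. The reason is that a minimum which overfits always has a Hessian of rank $n$, and this noise eventually lowers the rank.

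Several questions remain open. Our constants come from compactness and resolution of singularities, and the number of steps may be exponential in the dimension, or worse. We used exact labels and analytic activations. We do not know whether (\ref{eq:range}) can be dropped, so that the width and the surplus of data may both be large. For deep networks trained on ordinary examples, we proved recovery of the feature subspace but not of the whole function.

\appendix
\section{Appendix}

\subsection{Tame Sets and Generic Inputs}\label{app:facts}

We call a set \emph{tame} if it is globally subanalytic. This means that it is built by finite Boolean operations and projections from inequalities between polynomials and analytic functions restricted to compact boxes. We use the following standard facts \citep{vdd}.
\begin{itemize}
\item A tame set has finitely many components, each connected by piecewise $C^1$ paths.
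\item A tame subset of $\R^q$ has positive measure if and only if it has dimension $q$, and if and only if it has an interior point.
\item Tame maps do not raise dimension. The dimension of the domain is at most the dimension of the image plus the largest dimension of a fiber. Finite fibers have uniformly bounded size.
\item A tame surjection onto an open set has a section that is $C^1$ on a dense open subset.
\end{itemize}

\begin{lemma}\label{lem:generic}
\begin{enumerate}
\item[(a)] Let $\psi:\R^d\to\R^q$ be analytic, with values spanning a space of dimension $\rho$. For almost every training set, any $\rho$ or fewer of the vectors $\psi(x_i)$ are linearly independent.
\item[(b)] Let $\sigma$ be analytic and not a polynomial, and let $w_1,\dots,w_\ell$ be linearly independent. Then the $\ell d$ functions $\sigma'(w_j\cdot x+b_j)\,x^{(q)}$, for $j\le\ell$ and $q\le d$, are linearly independent.
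\end{enumerate}
\end{lemma}

\begin{proof}
(a) The preimage of a proper subspace of the span is a proper analytic subset of $\R^d$, so it is null. Add the inputs one at a time and use Fubini's theorem.

(b) Choose linear coordinates with $z_j=w_j\cdot x$ for $j\le\ell$. Suppose $\sum_j\sigma'(z_j+b_j)\Lambda_j(z)=0$ for linear forms $\Lambda_j$. The operator $\partial_{z_j}^2$ kills every term except the $j$th, so $\sigma'(z_j+b_j)\Lambda_j(z)$ is affine in $z_j$. If $\Lambda_j$ involves another variable, differentiating in that variable shows that $\sigma'$ is affine. If $\Lambda_j$ is a nonzero multiple of $z_j$, then $\sigma'$ is constant. Both are excluded, so $\Lambda_j=0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:path}}\label{app:path}

It suffices to reach a network in which $k$ neurons copy the teacher and the rest are idle. From there, move the weights and bias of every idle neuron onto those of the first teacher neuron. The output does not change. At the end, every column of $J$ is zero or equals one of the teacher's $D$ columns, so $\operatorname{rank}J\le D<n$.

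\emph{Case (i).} This is the argument of \citet{venturi} and \citet{nguyen}. The constraints are linear in the output weights, so these can be moved along a segment to a solution with at most $n$ nonzero entries. Move $k$ idle neurons onto the teacher's. Then move the output weights along a segment to those of the teacher.

\emph{Case (ii).} Let $\theta^A$ denote $\theta$ with its output weights divided by $A\ge1$, and let $\mathsf F(\theta)\in\R^n$ be the vector of outputs. Then $\theta$ is a minimum exactly when $\mathsf F(\theta^A)=y/A$. The rescaled initialization $\vartheta$ does not depend on $A$, and $\mathsf F(\vartheta)=0$.

The hypotheses imply $\lceil n/d\rceil\le d$, and there are at least $\lceil n/d\rceil$ pairs. By Lemma \ref{lem:generic}, the Jacobian of $\mathsf F$ with respect to the input weights of the paired neurons has rank $n$ at $\vartheta$. So $\vartheta$ has a neighborhood $O$ in which this Jacobian has least singular value at least $c>0$ and the fibers of $\mathsf F$ are path connected. Also, $\mathsf F$ has a continuous right inverse $\iota$ near $0$, with $\iota(0)=\vartheta$, which changes only these input weights.

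While $\theta^A\in O$, the least singular value of $J(\theta)$ is at least $cA$. Gradient flow then satisfies
\[
\tfrac{d}{dt}|r|=-|J^\T r|^2/|r|\le-cA|\dot\theta|\le-c^2A^2|r| .
\]
It therefore travels at most $|y|/(cA)$. For $A$ large in terms of a bound on $|y|$, it converges to a minimum with $\theta^A\in O$.

Join this rescaled point to $\iota(y/A)$ within its fiber, and move $k$ idle neurons onto the teacher's. For $t$ running from $0$ to $1$, give these neurons the rescaled output weights $ta_l^*/A$, and set the paired neurons according to $\iota((1-t)y/A)$. The output remains $y/A$. At $t=1$ the pairs cancel identically, so their output weights can be shrunk to zero. \qed

\subsection{Proof of Theorem \ref{thm:static}}\label{app:static}

Let $\theta$ be a singular minimum with $f_\theta\not\equiv f^*$. Take a unit vector $\nu$ with $J^\T\nu=0$, and let $S$ be its support. We show that the training set lies in a null set. Lemmas \ref{lem:match} and \ref{lem:generic} are applied to finitely many models and subsets of the data, and we discard their exceptional sets without further comment.

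Write $\omega=\min\{m,n-kd\}$, $\phi_j(x)=\sigma(w_j\cdot x+b_j)$, $\psi^*_l(x)=\sigma'(w_l^*\cdot x+b_l^*)$ and $U=\spn\{w_l^*\}$. Call neuron $j$ \emph{active} if $a_j\ne0$. Say that $\nu$ \emph{annihilates} a function $h$ if $\sum_i\nu_ih(x_i)=0$.

\paragraph{Step 1: the functions that $\nu$ annihilates.}
Since $J^\T\nu=0$, the vector $\nu$ annihilates every $\phi_j$. It therefore annihilates $f^*$, which agrees with $f_\theta$ on the data. For active $j$, it also annihilates the product of $\sigma'(w_j\cdot x+b_j)$ with any affine function.

We have $\nabla f^*=\sum_la_l^*\psi_l^*w_l^*$, and the vectors $a_l^*w_l^*$ are linearly independent. So (\ref{eq:moment}) shows that $\nu$ annihilates every $\psi_l^*(x)\,x^{(q)}$. By Lemma \ref{lem:generic}, these $kd$ functions are linearly independent and $|S|>kd$. Let $\mathcal T$ be the space that they span together with $f^*$.

\paragraph{Step 2: reduction to $\omega$ neurons.}
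Choose a minimal set $\mathcal C$ of active neurons such that $\mathcal T+\spn\{\phi_j:j\in\mathcal C\}$ contains a function $h\not\equiv0$ that vanishes at all $x_i$ with $i\in S$. Such a set exists, because $f_\theta-f^*$ is a function of this kind.

By minimality, the $\phi_j$ with $j\in\mathcal C$ are linearly independent modulo $\mathcal T$. If $\mathcal C\ne\emptyset$, remove one of its elements. Evaluation at the inputs in $S$ maps the remaining space injectively into the hyperplane $\nu^\perp\subset\R^S$. Hence $kd+|\mathcal C|-1\le|S|-1$, and so $|\mathcal C|\le\omega$. Write
\begin{equation}\label{eq:aux}
h(x)=\sum_{j\in\mathcal C}a_j'\,\sigma(w_j\cdot x+b_j)+\sum_{l=1}^k\psi_l^*(x)\,v_l\cdot x+a_0'f^*(x).
\end{equation}

\paragraph{Step 3: $h$ depends on few directions.}
Regard (\ref{eq:aux}) as a network with parameters $(a_j',w_j,b_j,v_l,a_0')$, trained on the inputs in $S$ with teacher zero. It is at a minimum, and by Step 1 the vector $\nu$ annihilates all its parameter derivatives. Lemma \ref{lem:match} gives $\nabla h(x_i)=0$ for $i\in S$.

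Let $E=U+\spn\{w_j:j\in\mathcal C\}$ and $s=\dim E\le\omega+k$. Projecting $\nabla h(x_i)=0$ onto $E^\perp$ gives $\sum_l\psi_l^*(x_i)\,v_l^\perp=0$. The functions $\psi_l^*$ are linearly independent, so the vectors $(\psi_l^*(x_i))_{l\le k}$ with $i\in S$ span $\R^k$. Hence every $v_l$ lies in $E$, and $h(x)$ depends only on the projection of $x$ onto $E$.

\paragraph{Step 4: counting dimensions.}
We bound the dimension of the set of possible $(x_i)_{i\in S}$, in the manner of \citet{sontag}. Choose $s$ neurons, among those of the teacher and those in $\mathcal C$, whose weight vectors form a basis of $E$. Let $\psi(x)\in\R^s$ list the values of $\sigma'$ at their preactivations. Decompose $x_i=z_i+z_i^\perp$ with $z_i\in E$ and $z_i^\perp\in E^\perp$. Put
\[
\mathcal V=\spn\{\psi(z_i):i\in S\},\qquad\rho=\dim\mathcal V,\qquad e=s-\rho .
\]
Each $z_i$ lies in $\{z\in E:h(z)=0,\ \psi(z)\in\mathcal V\}$. This set has dimension at most $s-1$, because $h\not\equiv0$. It also has dimension at most $\rho$, because $\sigma'$ is not constant and so $\psi|_E$ has discrete fibers. Furthermore, Step 1 gives
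\[
\sum_{i\in S}\nu_i\,\psi(z_i)\,(z_i^\perp)^\T=0 .
\]
Since $\nu_i\ne0$ on $S$, these are $\rho(d-s)$ independent linear conditions on $(z_i^\perp)_{i\in S}$.

Fix $S$, $|\mathcal C|$, $s$, $\rho$ and the indices of the basis, and bound all continuous variables by an integer. The configurations then form a tame set. Choosing their ingredients in order gives the following bounds on the dimensions of the successive fibers.
\begin{center}
\begin{tabular}{ll}
the subspace $E\supseteq U$ & $(s-k)(d-s)$\\
the parameters in (\ref{eq:aux}) & $\omega(s+2)+ks+1$\\
the subspace $\mathcal V\subseteq\R^s$ & $\rho e$\\
the unit vector $\nu$ & $|S|-1$\\
the points $z_i$ & $|S|\,(s-\max\{1,e\})$\\
the points $z_i^\perp$ & $(|S|-\rho)(d-s)$
\end{tabular}
\end{center}
The sum of these numbers, minus $|S|d$, equals
\[
(e-k)(d-s)+\rho e-(\max\{1,e\}-1)\,|S|+\omega(s+2)+ks .
\]
Now use $\rho\le s$ and $|S|\ge d$. Both for $e=0$ and for $e\ge1$, the expression is at most
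\[
-(k-1)d+2ks+\omega(s+2)<-(k-1)d+(\omega+2k)^2\le0 .
\]
The strict inequality holds because $s+2\le\omega+2k$, and the last one is (\ref{eq:range}). Thus $(x_i)_{i\in S}$ lies in a tame set of dimension less than $|S|d$. A countable union of such sets is null. \qed

\subsection{Proof of Theorem \ref{thm:dyn}}\label{app:dyn}

Write $\delta=\sqrt{\Det}$ and $p=N-n$. The set $M$ is a connected noncompact manifold of dimension $p\ge1$. The constants $c,C$ do not depend on $\varepsilon$, $\alpha_0$ or $\theta_0$. On a small compact neighborhood of the valley, $J$ and $\delta$ are bounded, so the least singular value of $J$ is at least $c\delta$. Stability then gives
\begin{equation}\label{eq:contract}
\|I-\eta JJ^\T\|\le1-c\delta^2 .
\end{equation}

\paragraph{Step 1: geometry at scale $\delta$.}
For $\vartheta\in M$, put $\tilde r(u)=\delta^{-1}(JJ^\T)^{-1/2}\,r(\vartheta+\delta u)$, with $\delta$ and $J$ evaluated at $\vartheta$. The matrix $D\tilde r(0)$ has orthonormal rows. The derivatives of $\tilde r$ of each higher order are bounded on a fixed ball, uniformly in $\vartheta$. Also $\Det(\vartheta+\delta u)/\Det(\vartheta)=\det(D\tilde r\,D\tilde r^\T)(u)$.

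The implicit function theorem therefore applies with uniform constants. Within distance $c\delta(\vartheta)$ of $\vartheta$, the valley is a connected graph $\mathcal B_\vartheta\subset M$, whose derivatives are bounded in the coordinate $u$. On this ball, $\delta$ is comparable to $\delta(\vartheta)$.

Let $\mathcal N$ be the union of the balls of radius $c'\delta(\vartheta)$ around the points $\vartheta\in M$, for a smaller constant $c'$. On $\mathcal N$, the nearest-point projection $\pi$ onto the valley is smooth and takes values in $M$. With $e(\theta)=\theta-\pi(\theta)$, we have for $j\ge1$
\begin{equation}\label{eq:scale}
|e|\le C|r|/\delta,\qquad|\nabla^j\pi|\le C_j\delta^{1-j},\qquad|\nabla^jP|+|\nabla^j\log\delta|\le C_j\delta^{-j}.
\end{equation}

Let $\lambda_1,\dots,\lambda_n$ be the nonzero eigenvalues of $H$ on $M$, and define
\[
F=\sum_i\log\frac{\lambda_i}{2-\eta\lambda_i},\qquad
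\mathcal G=\frac\tau2\Delta_M-\frac14\nabla_MF\cdot\nabla_M,\qquad
d\mu=e^{-F/(2\tau)}d\mathrm{vol}\asymp\delta^{-1/\tau}d\mathrm{vol}.
\]
The operator $\mathcal G$ is a finite-step version of the limiting generator of \citet{li}, and it is symmetric with respect to $\mu$. We have $\mu(\mathcal B_\vartheta)\ge c\,\delta(\vartheta)^{p-1/\tau}$. Since $1/\tau>p$ and $\inf_M\delta=0$, it follows that
\begin{equation}\label{eq:mass}
\inf_{\vartheta\in M}\mu(\mathcal B_\vartheta)>0,\qquad\mu(M)=\infty .
\end{equation}

\paragraph{Step 2: a Hardy inequality.}
Let $\mathcal E(\varphi)=\int|\nabla_M\varphi|^2d\mu$. We claim that, for some $\beta>0$,
\begin{equation}\label{eq:hardy}
\int\varphi^2\delta^{-\beta}d\mu\le C\,\mathcal E(\varphi)\qquad\text{for all }\varphi\in C_c^\infty(M).
\end{equation}

We use two classical results. First, a compact subanalytic set of dimension $p$ is the image of a compact analytic manifold of dimension $p$ under an analytic map \citep[Theorem 0.1]{bm}. Second, a nonzero analytic function can locally be pulled back by a proper surjective analytic map, which is an isomorphism off the zero set, so that the function and the Jacobian determinant of the map are both locally monomials times nonvanishing functions \citep{hironaka,watanabe}.

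Apply the first result to $\overline M$, and call the map $\chi_0$. Discard the components on which $\Det\circ\chi_0$ or the $p$-dimensional volume factor of $\chi_0$ vanishes identically, since they cover only a null subset of $M$. In local coordinates on the other components, apply the second result to $(\Det\circ\chi_0)\det(D\chi_0^\T D\chi_0)$. Each of the two factors then also becomes a monomial times a nonvanishing function.

After splitting into orthants and rescaling, we obtain finitely many analytic maps $\chi:[0,1]^p\to\overline M$ that cover $M$ up to a null set. They satisfy
\[
\delta\circ\chi\asymp u^{\kappa},\qquad\chi^*d\mathrm{vol}\asymp u^{\kappa'}du,\qquad\chi^*d\mu\asymp u^a\,du,
\]
where $\kappa,\kappa'\in[0,\infty)^p$ and $a=\kappa'-\kappa/\tau$. In particular $\mathrm{vol}(M)<\infty$. Each $\chi$ is Lipschitz. On the open cube it is a tame local diffeomorphism into $M$, so it has bounded multiplicity. Writing $\varphi$ also for $\varphi\circ\chi$, we conclude that $\int|\nabla_u\varphi|^2u^adu\le C\mathcal E(\varphi)$.

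In one variable, the Cauchy--Schwarz inequality and the monotonicity of $u^b$ give, for all $t\in(0,1]$,
\begin{align}
\varphi(t)^2t^b&\le\int_0^1\varphi'^2u^bdu&&\text{if $b<0$ and $\varphi$ vanishes near $0$},\label{eq:h1}\\
\varphi(t)^2t^b&\le C\int_0^1\varphi'^2u^bdu+C\int_{1/2}^1\varphi^2u^bdu&&\text{if }b\ge0.\label{eq:h2}
\end{align}
Suppose a chart has some $a_i<0$. Then $\kappa_i>0$, so $\varphi$ vanishes near the face $u_i=0$. Inequality (\ref{eq:h1}) in that variable gives
\begin{equation}\label{eq:chart}
\int_{[0,1]^p}\varphi^2u^adu\le C\,\mathcal E(\varphi).
\end{equation}
At least one chart is of this kind, because $\mu(M)=\infty$.

In any other chart, apply (\ref{eq:h2}) to each variable in turn. This gives (\ref{eq:chart}) with the additional term $C\int_{[1/2,1]^p}\varphi^2du$ on the right. The sets $\chi([1/2,1]^p)$ are compact subsets of $M$ with positive measure, and they all lie in one connected, relatively compact smooth domain of $M$. The Poincar\'e inequality on that domain bounds $\int\varphi^2$ there by $C\mathcal E(\varphi)$ plus a multiple of $\int\varphi^2$ over any one of these sets. Choosing a set from a chart of the first kind proves (\ref{eq:chart}) for every chart.

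Finally, integrate (\ref{eq:h1}) or (\ref{eq:h2}) in the variable $u_i$ against $t^{-1/2}dt$, and use (\ref{eq:chart}). This gives $\int\varphi^2u_i^{-1/2}u^adu\le C\mathcal E(\varphi)$ for every $i$. Choose $\beta$ so that $\beta\sum_i\kappa_i\le1/2$ in all charts. Then $\delta^{-\beta}\le C\sum_iu_i^{-1/2}$, and (\ref{eq:hardy}) follows.

\paragraph{Step 3: a bounded solution of $\mathcal GV=-1$.}
Exhaust $M$ by relatively compact smooth domains $\Omega$. Let $V_\Omega\ge0$ solve $\mathcal GV_\Omega=-1$ in $\Omega$ with zero boundary values. For $\mathcal B=\mathcal B_\vartheta\subset\Omega$, let $\zeta\ge0$ solve $\mathcal G\zeta=-\mathbf 1_{\mathcal B}/\mu(\mathcal B)$, also with zero boundary values. By symmetry,
\begin{equation}\label{eq:avg}
\frac1{\mu(\mathcal B)}\int_{\mathcal B}V_\Omega\,d\mu=\int\zeta\,d\mu=\int_0^\infty\mu(\zeta>t)\,dt .
\end{equation}
We bound the right side by the truncation method of \citet{stampacchia}, noting that (\ref{eq:hardy}) extends to $H_0^1(\Omega)$.

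Testing the equation for $\zeta$ against $\zeta$, and using (\ref{eq:hardy}) and (\ref{eq:mass}), gives $\int\zeta^2d\mu\le C/\mu(\mathcal B)\le C$. This controls the range $t\ge1$. Testing it against $\min\{\zeta,t\}$ gives $\mathcal E(\min\{\zeta,t\})\le2t/\tau$, and hence $\int_{\zeta>t}\delta^{-\beta}d\mu\le C/t$. Since $\mathrm{vol}(M)<\infty$, for $t\le1$ we obtain
\[
\mu(\zeta>t)\le\mu(\delta>t^{\tau/2})+Ct^{\beta\tau/2-1}\le Ct^{-1/2}+Ct^{\beta\tau/2-1}.
\]
So (\ref{eq:avg}) is bounded uniformly in $\Omega$ and $\vartheta$.

In the rescaled graph coordinates of Step 1, the operator $\delta(\vartheta)^2\mathcal G$ is uniformly elliptic, and its coefficients have uniformly bounded derivatives. Interior elliptic estimates \citep{gt} turn the bound on the average of $V_\Omega$ into bounds on $V_\Omega$ and its rescaled derivatives near $\vartheta$. Letting $\Omega$ increase to $M$, we obtain a smooth function $V$ with
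\[
\mathcal GV=-1,\qquad0\le V\le C,\qquad|\nabla^j(V\circ\pi)|\le C_j\delta^{-j}\ \text{ on }\mathcal N .
\]

\paragraph{Step 4: extending $V$ off the valley.}
We construct a perturbed test function \citep{kushner} that is almost invariant under the gradient step $G(\theta)=\theta-\eta\nabla L(\theta)$.

Let $\psi$ be any smooth function whose gradient $v$ on $M$ is tangent to $M$. Since $Hv=0$, the function $\psi\circ G-\psi$ vanishes on $M$ together with its gradient. Its Hessian on $M$ therefore annihilates tangent vectors. By the chain rule, this Hessian equals
\begin{equation}\label{eq:xi}
\Xi[\psi]=(I-\eta H)\nabla^2\psi\,(I-\eta H)-\nabla^2\psi-\eta\,\partial_vH .
\end{equation}
Put $\Gamma=P-\eta H$, so that $\|\Gamma\|\le1-c\delta^2$ by (\ref{eq:contract}). Let $Q$ be the solution of $Q-\Gamma Q\Gamma=\Xi[V\circ\pi]$ on $M$. It satisfies $Q=PQP$. Define
\[
\Psi=V\circ\pi+\tfrac12\,e^\T(Q\circ\pi)\,e\qquad\text{on }\mathcal N.
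\]
On $M$, the added term vanishes with its gradient and has Hessian $Q$. Hence $\Xi[\Psi]=0$, so $\Psi\circ G-\Psi$ vanishes on $M$ together with its first two derivatives.

The inverse of $Q\mapsto Q-\Gamma Q\Gamma$ has norm at most $C\delta^{-2}$. By (\ref{eq:scale}), each derivative of this inverse costs a further factor $C\delta^{-3}$. Since $|e|\le C\delta$ on $\mathcal N$, we get
\begin{equation}\label{eq:psi}
|\nabla^j(Q\circ\pi)|\le C\delta^{-4-3j},\qquad|\nabla^j\Psi|\le C\delta^{-2-3j}\qquad(0\le j\le3).
\end{equation}

In an eigenbasis of $H$, the normal diagonal entries of the identity $\Xi[\Psi]=0$ read
\[
(\nabla^2\Psi)_{ii}=-\frac{(\partial_vH)_{ii}}{\lambda_i(2-\eta\lambda_i)},\qquad v=\nabla_MV .
\]
Summing over $i$ gives $\tr(P\nabla^2\Psi)=-\frac12\partial_vF$. Because $\nabla\Psi$ is tangent to $M$, we also have $\tr((I-P)\nabla^2\Psi)=\Delta_MV$. Therefore, on $M$,
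\begin{equation}\label{eq:gen}
\tfrac12\tr\big([P+\tau(I-P)]\nabla^2\Psi\big)=\mathcal GV=-1 .
\end{equation}

\paragraph{Step 5: the iterates stay close to $M$.}
We show by induction that, for a large constant $\Lambda$ and all sufficiently small $\varepsilon$,
\begin{equation}\label{eq:tube}
\theta_t\in\mathcal N,\qquad|r(\theta_t)|\le\Lambda\,\alpha(\theta_t)\,\delta(\theta_t)^{-2}.
\end{equation}
This is clear at $t=0$. Assume it at time $t$, evaluate all quantities at $\theta_t$, and recall that $\alpha\le\varepsilon\delta^{20}$. By (\ref{eq:scale}) and the boundedness of $\xi_t$,
\[
|e|\le C\Lambda\alpha\delta^{-3},\qquad|\theta_{t+1}-\theta_t|\le C\Lambda\alpha\delta^{-2}.
\]
Both are arbitrarily small multiples of $\delta$ when $\varepsilon$ is small. So $\theta_t$, $G(\theta_t)$ and $\theta_{t+1}$ all lie well inside the ball of $\mathcal N$ centered at $\pi(\theta_t)$.

Taylor's formula and (\ref{eq:contract}) give
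\[
|r(\theta_{t+1})|\le(1-c\delta^2)|r|+C\alpha+C\Lambda^2\alpha^2\delta^{-4}\le(1-c\delta^2/2)\,\Lambda\alpha\delta^{-2},
\]
where we first choose $\Lambda$ large and then $\varepsilon$ small. By (\ref{eq:scale}), the step changes $\log(\alpha\delta^{-2})$ by at most $C\Lambda\alpha\delta^{-3}\le C\Lambda\varepsilon\delta^{17}\le c\delta^2/2$. This proves (\ref{eq:tube}) at time $t+1$. In particular the iterates are bounded, and $|r(\theta_t)|\le\Lambda\varepsilon\,\Det(\theta_t)^9$.

\paragraph{Step 6: the supermartingale.}
From now on, constants may depend on $\Lambda$. By Step 4 and (\ref{eq:psi}),
\[
|\Psi(G(\theta_t))-\Psi(\theta_t)|\le C\delta^{-11}|e|^3 .
\]
Expand $\Psi(\theta_{t+1})$ to second order around $G(\theta_t)$ and average over $\xi_t$. The linear term vanishes. We compare the quadratic term with its value (\ref{eq:gen}) at $\pi(\theta_t)$, using (\ref{eq:scale}) and (\ref{eq:psi}). This gives
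\begin{align*}
\E[\Psi(\theta_{t+1})\mid\theta_t]-\Psi(\theta_t)
&\le-\alpha^2+C\delta^{-11}\big(|e|^3+\alpha^2|e|+\alpha^3\big)\\
&\le-\alpha^2+C\delta^{-20}\alpha^3\le-\tfrac12\alpha^2,
\end{align*}
provided $C\varepsilon\le1/2$. Also $\Psi(\theta_t)\ge-C\delta^{-4}|e|^2\ge-1$ for small $\varepsilon$. Each $\theta_t$ takes finitely many values, so all expectations exist. Summing over $t$ yields
\[
\E\sum_{t\ge0}\alpha(\theta_t)^2\le2\big(\sup V+1\big)=:B .
\]
Hence $\alpha(\theta_t)\to0$ almost surely, which forces $\Det(\theta_t)\to0$ and then $L(\theta_t)\to0$. Each step before $t_*$ contributes $\alpha_0^2$ to the sum, so $\E\,t_*\le B\alpha_0^{-2}$. \qed

\end{document}
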